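# A SIZE–ACCURACY TRADEOFF FOR FLOW NETWORKS THAT YIELD NEAR-OPTIMAL POWER-OF-TWO POLICIES

Claude

*Autonomous unpublished manuscript*

We consider acyclic production/distribution systems with constant demand rates. An optimal power-of-two policy can be read off from minimum cuts in the route-product network, which has a node for each of the system's $R$ routes. We ask how small a substitute network can be if its cuts need only yield a policy within a factor $1+\varepsilon$ of the best power-of-two policy. The substitute may have any auxiliary nodes and any individual arc capacities, but the setup costs may enter only through arcs from the products to the sink. For an explicit system with $N$ products on $n$ levels, we prove that at least $\min\{R,N/\varepsilon^2\}/(n\log N)^{O(n)}$ arcs are needed. For every fixed $n$, random sampling of routes attains this bound up to a polylogarithmic factor. When $n$ may grow, the exponent 2 of $1/\varepsilon$ cannot be lowered, even if $N$ is polylogarithmic in $1/\varepsilon$. The proof rests on a decomposition theorem that converts an arbitrary accurate network into a short weighted list of routes.

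---

Maxwell and Muckstadt (1985) and Roundy (1986) established minimum cut computations as the basic tool for choosing replenishment intervals in production/distribution networks. Federgruen and Zheng (1995) extended this approach to monotone submodular joint setup costs. Their algorithms operate on a *route-product network*. Demands and holding costs determine its source side, and setup costs appear only on the arcs that enter the sink. The source side has one node per route. Their complexity bounds are therefore proportional to the number of routes $R$, which can be exponential in the number of products $N$.

A power-of-two policy is itself an approximation, so it is reasonable to accept a further relative error $\varepsilon$ in return for a smaller network. One can do this by retaining a reweighted random sample of the routes, in the manner of Benczúr and Karger (1996). The holding cost is a sum of seminorms of the vector of intervals, so the work of Jambulapati, Lee, Liu and Sidford (2023) implies that $N/\varepsilon^2$ routes suffice, up to logarithmic factors.

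Sampling, however, ignores the fact that routes overlap heavily and are all generated by a graph on $N$ nodes. Auxiliary nodes could aggregate partial routes, and one might hope for a network of size polynomial in $N$ and $\log(1/\varepsilon)$.

This paper shows that, in the worst case, aggregation does not even improve the exponent of $1/\varepsilon$. The example is the complete layered system in which all routes have weight one. Theorem 1 gives the lower bound stated in the abstract, together with the sampling bound. Corollary 1 rules out networks of size $\mathrm{poly}(N)\,\varepsilon^{-\beta}$ for every $\beta<2$. Both results concern networks with individual arc capacities that are built before the setup costs are known. They hold even if the setup costs are separable.

Two earlier lines of work give related lower bounds.

The first concerns networks that reproduce all cut values between terminals exactly (Hagerup et al. 1998). Krauthgamer and Rika (2013), and Karpov, Pilipczuk and Zych-Pawlewicz (2017), obtain exponential bounds by rank arguments. Their instances have exponentially many independently perturbed capacities.

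The second concerns approximation. Andoni, Krauthgamer and Woodruff (2014) show that some graphs on $N$ nodes require $\Omega(N/\varepsilon^2)$ edges in every cut sparsifier, when this quantity is at most of order $N^2$; see also Carlson et al. (2019). These proofs count the information contained in the input.

Our instance is specified by two integers, and our bound exceeds every polynomial in $N$, so counting inputs is of no help. We work instead with the flows in the unknown network. One step uses logarithmically many bipartitions to isolate all sources at once, a device taken from the isolating cuts lemma of Li and Panigrahi (2020). Another exchanges the tails of crossing paths, and is similar in spirit to Paterson's (1975) lower bound for monotone matrix multiplication.

Section 1 describes the model and states the main result. Section 2 shows that a network with accurate policies has accurate flow values. Section 3 proves the decomposition theorem, and Section 4 derives the lower bound. The Appendix contains two arguments of a standard kind.

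## 1. THE MODEL

Let $(N,A)$ be an acyclic production network. As in Federgruen and Zheng, $N$ and $R$ denote both sets and their cardinalities. Product $i$ has demand rate $d_i\ge0$ and incremental holding cost rate $h_i\ge0$. One unit of $j$ requires $\lambda_{ij}$ units of $i$. A directed path $r=(i_1,\dots,i_g)$ has weight

$$H_r=\tfrac12h_{i_1}\lambda_{i_1i_2}\cdots\lambda_{i_{g-1}i_g}d_{i_g}.$$

The *routes* are the paths of positive weight, and we identify them with their node sets. We assume that $N\ge2$ and that every product lies on a route. The *depth* of the system is the largest number of products on a route.

For nonnegative weights $W_r$ on subsets $r$ of $N$, write

$$|W|=\sum_rW_r,\qquad W[U]=\sum_{r:\,r\cap U\ne\emptyset}W_r\quad(U\subseteq N).$$

For a vector $k$, write $k(S)=\sum_{i\in S}k_i$.

Fix a base period $T_L$. A power-of-two policy $\mathbf t$ selects each interval $t_i$ from $\{2^zT_L:z\text{ integer}\}$. The symbol $\tau$ always ranges over this set. With separable setup costs $K_i>0$, the average cost of the policy is (Roundy 1986)

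$$c(\mathbf t)=\sum_iK_i/t_i+\sum_rH_r\max_{i\in r}t_i .$$

Let $c^*$ be its minimum over all power-of-two policies. Define

$$S_\tau(\mathbf t)=\{i:t_i\le\tau\},\qquad Q(k,S)=k(S)+H[N\setminus S],\qquad v(k)=\min_SQ(k,S).$$

The following known fact underlies the minimum cut algorithms.

**Lemma 1.** *We have*

$$c(\mathbf t)=\sum_\tau\tau\,Q\big(K/(2\tau^2),S_\tau(\mathbf t)\big),\qquad c^*=\sum_\tau\tau\,v\big(K/(2\tau^2)\big).$$

**Proof.** The first identity follows from $1/t_i=\sum_{\tau\ge t_i}1/(2\tau)$ and $t_i=\sum_{\tau<t_i}\tau$.

For the second, let $S$ and $S'$ be minimizers for $k$ and $k'$, where $k'<k$ in every component. By submodularity,

$$Q(k,S\cap S')+Q(k',S\cup S')\le v(k)+v(k')-(k-k')(S\setminus S').$$

Hence $S\subseteq S'$. Minimizers for successive values of $\tau$ are thus nested. They are empty for small $\tau$ and equal to $N$ for large $\tau$, so they define a policy. ∎

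A *flow network* for the system is a directed graph $G$ with a source $s$, a sink $t$, a node for each product, and any number of other nodes. Each arc has a nonnegative real capacity; an infinite capacity is represented by a sufficiently large number. Let $G(k)$ be obtained by adding an arc $(i,t)$ of capacity $k_i$ for each product $i$. The *product set* of a cut is the set of products on its source side.

**Definition 1.** The network $G$ is *$\varepsilon$-accurate* if, for every vector $K>0$, there is a power-of-two policy $\mathbf t$ such that:

i. $c(\mathbf t)\le(1+\varepsilon)c^*$;

ii. for every $\tau$, $S_\tau(\mathbf t)$ is the product set of some minimum cut of $G(K/(2\tau^2))$.

The network may depend on $\varepsilon$ and on all data except $K$. Ties among cuts are resolved in its favor.

The route-product network has an arc $(s,r)$ of capacity $H_r$ for every route, and uncapacitated arcs $(r,i)$ for $i\in r$. Its cheapest cut with product set $S$ has capacity $Q(k,S)$. By Lemma 1, it is $0$-accurate.

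**Definition 2.** For integers $n,w\ge2$, the *complete system* $\mathcal C(n,w)$ has levels $L_1,\dots,L_n$ of $w$ products each. Every product in $L_{l+1}$ requires one unit of every product in $L_l$. We set $h_i=2$ on $L_1$ and $d_i=1$ on $L_n$. All other $h_i$ and $d_i$ are zero.

A *transversal* is a set with exactly one element from each level. The routes of $\mathcal C(n,w)$ are the transversals, and each has $H_r=1$. Thus $N=nw$ and $R=w^n$. Throughout, let

$$J=\lceil2\log_2w\rceil,\qquad\alpha=8n^3J,\qquad\kappa=4\alpha,\qquad\theta=4n\kappa=128n^4J .$$

**Theorem 1.** *Let $0<\varepsilon\le1$.*

i. *Every $\varepsilon$-accurate network for $\mathcal C(n,w)$ has at least $\theta^{-4n}\min\{R,N/\varepsilon^2\}$ arcs.*

ii. *Every system of depth $n$ has an $\varepsilon$-accurate network with $O(\min\{nR,\;n^3N\log N/\varepsilon^2\})$ arcs. It is the route-product network of a reweighted subset of the routes.*

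Part i is the new result. Part ii is a routine sampling bound, proved in the Appendix. For fixed $n$, the two bounds differ by a factor polylogarithmic in $N$, uniformly in $\varepsilon$.

**Corollary 1.** *Fix $\beta<2$. For every sufficiently small $\varepsilon$, there is a complete system with $N\le(\log(1/\varepsilon))^{O(1)}$ for which every $\varepsilon$-accurate network has at least $\varepsilon^{-\beta}$ arcs. The implied constant depends only on $\beta$.*

## 2. FROM POLICIES TO FLOW VALUES

Definition 1 refers to the location of minimum cuts and not to their capacities. In this section, we show that it controls the capacities as well.

**Definition 3.** A *terminal network* is a capacitated directed graph with a source and a set of other nodes, called terminals, that have no outgoing arcs. For a set $U$ of terminals, $f(U)$ denotes the value of a maximum flow from the source to $U$.

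**Lemma 2.** *Suppose that $\mathcal C(n,w)$ has an $\varepsilon$-accurate network with $m$ arcs. Then there is a terminal network with terminal set $N$ and at most $3m$ arcs such that*

$$|f(U)-H[U]|\le10n^2J\varepsilon R\qquad\text{for all }U\subseteq N.$$

**Proof.** Let $G$ be the given network, and let $v_G(k)$ be the minimum cut capacity in $G(k)$. Put $\Lambda=R/w$, the number of routes through any one product, and put $\eta_0=(2n+1)\varepsilon R$.

Suppose that $0<k_i\le\Lambda$ for all $i$, and take $K=2T_L^2k$. The policy with all intervals equal to $T_L$ shows that

$$c^*\le T_L(2k(N)+R)\le T_L(2n+1)R.$$

For the policy in Definition 1, Lemma 1 expresses $c(\mathbf t)-c^*$ as a sum of nonnegative terms. The term for $\tau=T_L$ is at most $\varepsilon c^*$. Hence some minimum cut of $G(k)$ has a product set $S$ with

$$Q(k,S)\le v(k)+\eta_0.\tag{1}$$

There are finitely many cuts, so this extends by continuity to all $k\in[0,\Lambda]^N$.

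Fix $U$, and write $U_l=U\cap L_l$ and $U_{<l}=U_1\cup\dots\cup U_{l-1}$. We move $k$ from $0$ to $\Lambda\mathbf 1_U$ in $n$ stages. In stage $l$,

$$k(y)=\Lambda\mathbf 1_{U_{<l}}+y\mathbf 1_{U_l},\qquad0\le y\le\Lambda.$$

In minimizing $Q(k(y),S)$, we may include in $S$ all products outside $U_{<l}\cup U_l$ and exclude all products in $U_{<l}$. Therefore

$$v(k(y))=H[U_{<l}]+|U_l|\min\{y,\mu\},$$

where $\mu\le\Lambda$ counts the routes that pass through a given product of $L_l$ and avoid $U_{<l}$. This function has at most two linear pieces.

Let $y$ be an interior point of a piece, at distance $x$ from its nearer end. Suppose that $v_G(k(\cdot))$ is differentiable at $y$. Its derivative is then $|S\cap U_l|$, where $S$ is the set in (1). By (1),

$$v(k(y\pm x))\le v(k(y))+\eta_0\pm x\,|S\cap U_l|.$$

So the derivatives of $v(k(\cdot))$ and $v_G(k(\cdot))$ at $y$ differ by at most $\eta_0/x$. Both are integers in $[0,w]$. They thus differ by at most $w$, and they coincide when $x>\eta_0$.

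It follows that, along one piece, $v_G-v$ changes by at most

$$2\int_0^{\eta_0}\min\{w,\eta_0/x\}\,dx=2\eta_0(1+\ln w)\le2\eta_0J.$$

There are at most $2n$ pieces in all. Since $v(0)=0$ and $v(\Lambda\mathbf 1_U)=H[U]$, we obtain

$$\big|v_G(\Lambda\mathbf 1_U)-v_G(0)-H[U]\big|\le4n\eta_0J\le10n^2J\varepsilon R.$$

Finally, take the residual network of a maximum flow in $G$, and keep only the nodes reachable from $s$. This leaves at most $2m$ arcs and at most $m$ nodes besides $s$, and it removes $t$. Create a new terminal for each product. If the product's node was kept, join it to its terminal by an arc of capacity $\Lambda$. In the resulting network, $f(U)=v_G(\Lambda\mathbf 1_U)-v_G(0)$. ∎

## 3. A DECOMPOSITION THEOREM

Fix $n,w\ge2$, and let $p=1/n$ and $q=1-p$. Note that $q\ge1/2$ and $q^{-(n-1)}<3$. In all expectations, $U$ contains each terminal under consideration independently with probability $p$.

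Consider a terminal network whose terminals are partitioned into $j\le n$ levels $L_1,\dots,L_j$, each of size at most $w$. We say that it *carries* $\rho\ge0$ if $f(L_l)\ge\rho$ for every $l$. Its *defect* with respect to $\rho$ is

$$\delta=\mathbb E f(U)-(1-q^j)\rho.$$

A transversal meets $U$ with probability $1-q^j$. A route-product network built from transversals of total weight $\rho$ therefore has defect zero. The next theorem is a converse, with an error that is linear in the defect and independent of the number of arcs.

**Theorem 2.** (Decomposition theorem) *Suppose that a terminal network as above has $m$ arcs and carries $\rho$ with defect $\delta$. Then $\delta\ge0$. Moreover, there are weights $W_r\ge0$ on the transversals, and a nonnegative function $\Delta$ on the subsets of $L_2\cup\dots\cup L_j$, such that:*

i. *at most $2^{j-1}(j-1)!\,m$ weights are positive;*

ii. *$\rho-\kappa^{j-1}\delta\le|W|\le\rho$;*

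iii. *$W[U]\le f(U)+\Delta(U\setminus L_1)$ for every $U$, and $\mathbb E\Delta\le\kappa^{j-1}\delta$.*

The proof removes one level at a time, by means of the following lemma.

**Lemma 3.** *Assume the hypotheses of Theorem 2, with $j\ge2$. Then $\delta\ge0$. Moreover, there is a nonnegative function $\Delta_0$ and, for each $b\in L_1$, a terminal network $G_b$ with levels $L_2,\dots,L_j$ and flow function $f_b$, carrying a value $\rho'_b$ with defect $\delta_b$, such that:*

a. *the networks $G_b$ have at most $2(j-1)m$ arcs in total;*

b. *$\rho-\alpha\delta\le\sum_b\rho'_b\le\rho$;*

c. *$\mathbb E\Delta_0\le\alpha\delta$, and for all $B\subseteq L_1$ and $U\subseteq L_2\cup\dots\cup L_j$,*

$$\sum_{b\notin B}\rho'_b+\sum_{b\in B}f_b(U)\le f\big((L_1\setminus B)\cup U\big)+\Delta_0(U);$$

d. *$\sum_b\delta_b\le3\alpha\delta$.*

Subsections 3.1–3.3 prove the lemma. There, $U$ denotes a subset of $L_2\cup\dots\cup L_j$, and we write $U_l=U\cap L_l$ and $\bar B=L_1\setminus B$.

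### 3.1. The Residual Network

For each $l$, fix a flow $\psi^l$ of value $\rho$ from the source to $L_l$. Let $\rho_b$ be the amount that $\psi^1$ delivers to $b\in L_1$, and let $\rho(B)=\sum_{b\in B}\rho_b$.

Let $G'$ be the residual network of $\psi^1$, with all arcs entering $L_1$ and all arcs of capacity zero deleted. The old source is an ordinary node of $G'$. Each $b\in L_1$ has no entering arcs and has outgoing capacity $\rho_b$. The other terminals have no outgoing arcs.

For $l\ge2$, the difference $\psi^l-\psi^1$ is a feasible flow in $G'$ from $L_1$ to $L_l$. It uses at most $m$ arcs. Cancel its cycles and decompose it into weighted paths, which we call *$l$-paths*. The $l$-paths starting at $b$ have total weight $\rho_b$.

Let $g(B,U)$ be the maximum flow value from $B$ to $U$ in $G'$. Adding such a flow to $\psi^1$ shows that

$$f(\bar B\cup U)\ge\rho(\bar B)+g(B,U).\tag{2}$$

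The function $g$ is submodular in each argument (Megiddo 1974). It vanishes if either argument is empty, and it equals $\rho(B)$ if $U$ contains an entire level. We define two nonnegative quantities:

$$\gamma_1(B,U)=g(B,U)+g(\bar B,U)-g(L_1,U),$$

$$\gamma_l(B,U)=g(B,U_l)-(\text{weight of the $l$-paths from $B$ to $U_l$}),\qquad l\ge2.$$

**Lemma 4.** *We have $\delta\ge0$. If $B$ is a uniformly random subset of $L_1$, independent of $U$, then*

$$\mathbb E\gamma_1\le n\delta,\qquad\mathbb E\gamma_l\le2n\delta\quad(l\ge2),\qquad\mathbb Eg(L_1,U)\le(1-q^{j-1})\rho+2\delta.$$

**Proof.** We use a standard fact (see Calinescu et al. 2011). If each element is included independently with probability $x$, the expected value of a submodular function is concave in $x$. Indeed, its second derivative is a sum of expected second differences.

Let $B_x$ contain each element of $L_1$ independently with probability $x$. For $I\subseteq\{2,\dots,j\}$, let $U_I=\bigcup_{l\in I}U_l$ and

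$$\varphi_I(x)=x\rho-q^{-|I|}\,\mathbb E\big[\rho(B_x)-g(B_x,U_I)\big].$$

Each $\varphi_I$ is concave with $\varphi_I(0)=0$, and $\varphi_\emptyset$ is identically zero. For $l\notin I$, the same concavity fact, applied to level $l$, gives

$$\mathbb E_{U_l}\,g(B,U_I\cup U_l)\ge q\,g(B,U_I)+p\,\rho(B).$$

Hence $\varphi_{I\cup\{l\}}\ge\varphi_I$. In particular, every $\varphi_I$ is nonnegative.

Write $\varphi=\varphi_{\{2,\dots,j\}}$. Taking expectations in (2) with $B=B_q$ yields $q^{j-1}\varphi(q)\le\delta$. Thus $\delta\ge0$. Since $q=2p\cdot\frac12+(1-2p)\cdot1$, concavity and nonnegativity give

$$\varphi(\tfrac12)\le\tfrac n2\varphi(q),\qquad\varphi(1)\le\varphi(q)/q\le2\varphi(q).$$

The three bounds now follow from the identities

$$\mathbb E\gamma_1=q^{j-1}\big(2\varphi(\tfrac12)-\varphi(1)\big),\qquad\mathbb E\gamma_l=q\,\varphi_{\{l\}}(\tfrac12),$$

$$\mathbb Eg(L_1,U)=(1-q^{j-1})\rho+q^{j-1}\varphi(1).\qquad∎$$

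### 3.2. Construction of the Networks $G_b$

We cannot let $G_b$ consist of all paths that start at $b$, because one arc might then occur in $w$ of the networks. The following procedure prevents this. It is run separately for each $l\ge2$. To *pair* two paths, split the heavier one into two copies, one of which has the same weight as the lighter path, and match that copy with the lighter path.

**Pruning Procedure**

*STEP 0.* Declare all $l$-paths active. Visit the nonterminal nodes in a topological order of the acyclic flow formed by these paths. At each node $u$, perform Steps 1 and 2.

*STEP 1.* While two active paths through $u$ have different origins and different destinations, pair them and *discard* the pair.

*STEP 2.* While two active paths through $u$ have different origins, pair them and *stop* the pair at $u$.

Discarded and stopped paths become inactive. Each pairing reduces the number of active paths, so the procedure terminates.

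After Step 1, any two active paths through $u$ share an origin or a destination. Hence all share an origin or all share a destination. This has two consequences:

- All $l$-paths stopped at $u$ have the same destination.
- All $l$-paths that leave $u$ while active have the same origin.

The *retained part* of a stopped path is its initial segment up to the node where it was stopped. A path that is neither stopped nor discarded is retained in full.

The network $G_b$ has source $b$ and two kinds of arcs:

1. Each arc of $G'$ used by a retained part with origin $b$. Its capacity is the maximum, over $l$, of the weight that such parts of $l$-paths place on it.
2. A *shortcut* $(u,a)$ whenever paths from $b$ to $a$ were stopped at $u$. Its capacity is their total weight.

An arc of the first kind has no more capacity in $G_b$ than in $G'$. Its capacities in all the $G_b$ sum to at most $j-1$ times its capacity in $G'$.

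Let $\rho'_b$ be the minimum, over $l$, of the weight of the undiscarded $l$-paths from $b$. Then $G_b$ carries $\rho'_b$, and $\rho'_b\le\rho_b$.

**Proof of Lemma 3a.** Fix $l$. Each of the at most $m$ arcs used by the $l$-paths carries retained parts from at most one origin. A shortcut of $G_b$ from $u$ to $L_l$ is determined by $b$ and $u$. Both are determined by an arc through which one of the stopped paths entered $u$. So level $l$ contributes at most $m$ arcs of each kind. ∎

**Proof of Lemma 3b.** Consider a pair of $l$-paths discarded at $u$, one from $b$ to $a$ and the other from $b'$ to $a'$. Suppose that

$$b\in B,\qquad b'\notin B,\qquad a\notin U,\qquad a'\in U.$$

Neither path leads from $B$ to $U_l$. However, we can follow the first as far as $u$ and the second from there on, and this does lead from $B$ to $U_l$. For uniformly random $B$, this event or its mirror image occurs with probability $pq/2$.

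Different pairs use disjoint portions of the flow. All these exchanges can therefore be made at once, alongside the $l$-paths that already lead from $B$ to $U_l$. If $\omega_l$ is the total weight of the discarded $l$-paths, we obtain

$$\mathbb E\gamma_l\ge\frac{pq}2\cdot\frac{\omega_l}2\ge\frac{\omega_l}{8n}.$$

By Lemma 4, $\omega_l\le16n^2\delta$. Hence $\rho-\sum_b\rho'_b\le\sum_l\omega_l\le16n^3\delta\le\alpha\delta$. ∎

### 3.3. Simultaneous Cuts

Both the duplication of arcs and the shortcuts add capacity. We show that they add little flow, by constructing cuts for all the $G_b$ from only $2J$ cuts of $G'$.

**Proof of Lemma 3c.** For subsets $B_1,\dots,B_J$ of $L_1$, put

$$\Delta_0(U)=\sum_{h=1}^J\Big(n\gamma_1(B_h,U)+\sum_{l=2}^j\big[\gamma_l(B_h,U)+\gamma_l(\bar B_h,U)\big]\Big).$$

If the $B_h$ are independent and uniformly random, Lemma 4 bounds the overall expectation by $5n^2J\delta$. With probability at least $1-\binom w22^{-J}>1/2$, every two elements of $L_1$ are separated by some $B_h$. We can thus fix a separating family for which $\mathbb E\Delta_0\le10n^2J\delta\le\alpha\delta$. We call the $2J$ sets $B_h$ and $\bar B_h$ the *sides*.

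Fix $U$. Let $\mathrm{out}(X)$ be the capacity of the arcs of $G'$ that leave the node set $X$. Let $X(B,U)$ be the smallest source side of a minimum cut between $B$ and $U$ in $G'$. Nodes of $L_1$ have no entering arcs, so $X(B,U)\cap L_1=B$. Also,

$$X(B,U)\subseteq X(B,U_l).\tag{3}$$

To see this, note that the union of these two sets is a cut between $B$ and $U_l$. By submodularity, their intersection is then a minimum cut between $B$ and $U$.

Write $X_h=X(B_h,U)$ and $X'_h=X(\bar B_h,U)$. Let $\chi_h$ be the capacity of the arcs between $X_h\setminus X'_h$ and $X'_h\setminus X_h$, in either direction. Counting arcs gives

$$\mathrm{out}(X_h\cap X'_h)+\big[\mathrm{out}(X_h\cup X'_h)-g(L_1,U)\big]+\chi_h=\gamma_1(B_h,U).\tag{4}$$

All three terms on the left are nonnegative. Define

$$Z=\bigcup_h(X_h\cap X'_h),\qquad Y=\bigcap_h(X_h\cup X'_h),\qquad C_b=\Big(\bigcap_{\text{sides }B\ni b}X(B,U)\Big)\setminus Z.$$

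These sets avoid $U$, and $b\in C_b\subseteq Y$. The $C_b$ are pairwise disjoint, because the family is separating.

Let $o_b$ be the capacity of the arcs of $G'$ from $C_b$ to nodes outside $C_b\cup Z$. Such an arc either leaves $Y$ or ends in $Y\setminus(C_b\cup Z)$. In the latter case, it is counted in some $\chi_h$. Thus

$$\sum_bo_b\le\mathrm{out}(Y)+\sum_h\chi_h.$$

Next, $\mathrm{out}(Z)\le\sum_h\mathrm{out}(X_h\cap X'_h)$. Moreover, among cuts between $L_1$ and $U$, submodularity makes the excess over $g(L_1,U)$ subadditive under intersection. So $\mathrm{out}(Y)-g(L_1,U)$ is at most the sum of the bracketed terms in (4). With $\Gamma=\sum_h\gamma_1(B_h,U)$, we conclude that

$$\mathrm{out}(Z)\le\Gamma,\qquad\mathrm{out}(Z)+\sum_{b\in L_1}o_b\le g(L_1,U)+\Gamma.\tag{5}$$

Now let $B\subseteq L_1$ be arbitrary. The set $Z\cup\bigcup_{b\notin B}C_b$ is a cut between $\bar B$ and $U$, so $g(\bar B,U)\le\mathrm{out}(Z)+\sum_{b\notin B}o_b$. Subtracting this from (5), and using $\gamma_1\ge0$, gives

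$$\sum_{b\in B}o_b\le g(B,U)+\Gamma.\tag{6}$$

In $G_b$, take the cut whose source side consists of $C_b$, $Z$, and all terminals of $G_b$ outside $U$. Three types of arcs can leave it.

*Arcs of $G'$ with tail in $C_b$.* These have capacity at most $o_b$.

*Arcs of $G'$ with tail in $Z$.* Summed over all $b$, these have capacity at most $(j-1)\,\mathrm{out}(Z)\le(n-1)\Gamma$.

*Shortcuts $(u,a)$ with $u\in C_b\cup Z$ and $a\in U$.* Consider an $l$-path from $b$ that contributes to such a shortcut. Its partner from Step 2 has the same weight, starts at some $b'\ne b$, and passes through $u$ on its way to $a$.

There is a side $B^*$ with $u\in X(B^*,U)$ and $b'\notin B^*$. If $u\in C_b$, take a side that contains $b$ but not $b'$. If $u\in X_h\cap X'_h$, take whichever of $B_h$ and $\bar B_h$ omits $b'$.

By (3), the partner visits $X(B^*,U_l)$. It ends in $U_l$, so it must leave this set. Every $l$-path from $B^*$ to $U_l$ also leaves this set, and the partner is not one of them. The partners assigned to $l$ and $B^*$ therefore have total weight at most $\gamma_l(B^*,U)$. Distinct paths have distinct partners. Summed over all $b$, the shortcuts in the cuts thus have capacity at most $\sum_l\sum_{\text{sides }B^*}\gamma_l(B^*,U)$.

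Combining the three types with (6), we obtain

$$\sum_{b\in B}f_b(U)\le g(B,U)+\Delta_0(U).\tag{7}$$

Part c follows from (7), (2) and $\rho'_b\le\rho_b$. ∎

**Proof of Lemma 3d.** Apply (7) with $B=L_1$, together with Lemma 4 and part b:

$$\sum_b\delta_b=\sum_b\mathbb Ef_b(U)-(1-q^{j-1})\sum_b\rho'_b\le2\delta+\alpha\delta+\alpha\delta\le3\alpha\delta.\qquad∎$$

### 3.4. Proof of Theorem 2

We use induction on $j$. For $j=1$, fix a flow of value $\rho$ to $L_1$, and let $W_{\{a\}}$ be the amount delivered to $a$. At most $m$ weights are positive, and $W[U]\le f(U)$ for every $U$. Hence $\delta\ge0$, and we may take $\Delta=0$.

For $j\ge2$, apply Lemma 3, and then apply the induction hypothesis to each $G_b$. This yields weights $W^b$ and functions $\Delta_b$. Set

$$W_{\{b\}\cup r}=W^b_r,\qquad\Delta(U)=\Delta_0(U)+\sum_b\Delta_b(U\setminus L_2).$$

Part i follows from Lemma 3a. By parts b–d of the lemma, $|W|\le\rho$, and each of $\rho-|W|$ and $\mathbb E\Delta$ is at most

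$$\alpha\delta+\kappa^{j-2}\cdot3\alpha\delta\le\kappa^{j-1}\delta.$$

Finally, for $B\subseteq L_1$ and $U\subseteq L_2\cup\dots\cup L_j$, Lemma 3c gives

$$W[\bar B\cup U]=\sum_{b\notin B}|W^b|+\sum_{b\in B}W^b[U]\le f(\bar B\cup U)+\Delta(U).\qquad∎$$

## 4. LOWER BOUNDS FOR THE COMPLETE SYSTEM

### 4.1. Networks With Accurate Flow Values

It remains to show that a short list of routes cannot imitate all $R$ of them. We use a multilinear form of Khintchine's inequality, whose method goes back to Littlewood (1930). A proof is in the Appendix.

**Lemma 5.** *Let the variables $x_i$ be independent, equal to 1 with probability $q$ and to 0 otherwise. If $r$ ranges over the transversals of $j$ levels, then for any real coefficients $a_r$,*

$$\mathbb E\Big|\sum_ra_r\prod_{i\in r}x_i\Big|\ge(4n)^{-j}\Big(\sum_ra_r^2\Big)^{1/2}.$$

**Theorem 3.** *Let $H$ be the route weights of $\mathcal C(n,w)$, and let $0<\eta\le R/2$. If a terminal network with $m$ arcs satisfies $|f(U)-H[U]|\le\eta$ for all $U\subseteq N$, then*

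$$m\ge\theta^{-3n}\min\{R,\;w(R/\eta)^2\}.$$

**Proof.** Put $\Lambda=R/w$ and $D=3\kappa^{n-1}\eta$.

If $U$ consists of the terminals in $L_1$ that no arc enters, then $|U|\Lambda=H[U]\le\eta$. Hence $m\ge w/2$. This proves the theorem when $D>R/96$, since then $R/\eta<288\kappa^{n-1}\le\theta^n$. Assume from now on that $D\le R/96$.

The network carries $\rho=R-\eta$ with defect at most $2\eta$. Theorem 2 provides weights $W$, of which some number $\sigma\le\theta^nm$ are positive, such that

$$R-D\le|W|\le R,\qquad W[U]\le H[U]+\eta+\Delta(U\setminus L_1),\qquad\eta+\mathbb E\Delta\le D.\tag{8}$$

For $i\notin L_1$, let $x_i$ be the indicator of $i\notin U$. For $b\in L_1$, let

$$P_b=\sum_{r\ni b}(1-W_r)\prod_{i\in r\setminus\{b\}}x_i.$$

When $L_1\setminus U=B$, the middle inequality in (8) reads

$$\sum_{b\in B}P_b\le R-|W|+\eta+\Delta(U\setminus L_1).$$

The right side does not depend on $B$. We may therefore choose $B=\{b:P_b>0\}$, which gives $\sum_b\mathbb E\max\{P_b,0\}\le2D$. Also, $\sum_b\mathbb EP_b=q^{n-1}(R-|W|)\ge0$. It follows that

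$$\sum_b\mathbb E|P_b|\le4D.\tag{9}$$

By Lemma 5,

$$\sum_b\Big(\sum_{r\ni b}(1-W_r)^2\Big)^{1/2}\le4D(4n)^{n-1}=12\eta\,\theta^{n-1}.\tag{10}$$

If $\sigma>R/16$, the theorem follows from $\sigma\le\theta^nm$. Suppose that $\sigma\le R/16$. Let $\sigma_b$ be the number of positive weights on routes through $b$, and let $M_b$ be their sum.

Since $\mathbb EP_b=q^{n-1}(\Lambda-M_b)$, inequality (9) gives $\sum_b|\Lambda-M_b|\le12D\le R/8$. So $M_b<\Lambda/2$ for at most $w/4$ elements $b$. Likewise, $\sigma_b>4\sigma/w$ for at most $w/4$ elements $b$.

At least $w/2$ elements remain. Each has $M_b\ge\Lambda/2$ and $\sigma_b\le4\sigma/w\le\Lambda/4$. For each of them, the Cauchy–Schwarz inequality, applied to the routes of positive weight, gives

$$\Big(\sum_{r\ni b}(1-W_r)^2\Big)^{1/2}\ge\frac{M_b-\sigma_b}{\sqrt{\sigma_b}}\ge\frac\Lambda8\sqrt{\frac w\sigma}.$$

Substituting in (10), we find $(R/16)\sqrt{w/\sigma}\le12\eta\,\theta^{n-1}$. Since $\theta>192$, this implies $\sigma\ge\theta^{-2n}w(R/\eta)^2$. The theorem follows from $\sigma\le\theta^nm$. ∎

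### 4.2. Networks With Accurate Policies

**Proof of Theorem 1i.** Let the network have $m$ arcs, and put $\eta=10n^2J\varepsilon R$.

If $\eta\le R/2$, Lemma 2 and Theorem 3 give

$$3m\ge\theta^{-3n}\min\Big\{R,\;\frac N{100n^5J^2\varepsilon^2}\Big\}.$$

The claim follows because $300n^5J^2\le\theta^2\le\theta^n$.

If $\eta>R/2$, then $1/\varepsilon<\theta$, and the claimed bound is less than $N/2$. An isolated product is never on the source side of a minimum cut when $k>0$, whereas $S_\tau(\mathbf t)=N$ for large $\tau$. Every product is thus incident to an arc, and $m\ge N/2$. ∎

**Proof of Corollary 1.** Fix an integer $z\ge80/(2-\beta)$. Let $n$ be the least integer with $n^{zn}\ge\varepsilon^{-2}$, and let $w=n^z$. Then $N=n^{z+1}$ with $n=O(\log(1/\varepsilon))$, and $\min\{R,N/\varepsilon^2\}\ge\varepsilon^{-2}$.

For small $\varepsilon$, we have $\theta\le n^5$ and $n^n\le(n-1)^{2(n-1)}<\varepsilon^{-4/z}$. Hence $\theta^{4n}\le\varepsilon^{-80/z}$. Theorem 1i now gives at least $\varepsilon^{-2+80/z}\ge\varepsilon^{-\beta}$ arcs. ∎

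### 4.3. Scope of the Bounds

Separable setup costs are submodular. The lower bound therefore applies to any replacement for the route-product network that must serve all submodular costs through joint constraints on the sink arcs. The sample in Theorem 1ii does serve all such costs, because it approximates the holding cost of every policy.

Theorem 1 bounds the size of a network and not the running time of arbitrary algorithms. The value $H[U]$ can be computed in one pass through the production network. Thus $Q(k,\cdot)$ can be minimized exactly in polynomial time by general submodular minimization (Grötschel, Lovász and Schrijver 1981). Corollary 1 shows that no fixed flow network offers a comparable dependence on the accuracy.

The factor $\theta^{4n}$ is large, and the lower bound exceeds the trivial bound $N/2$ only for small $\varepsilon$. We do not know whether this factor can be replaced by a polynomial in $n$ and $\log N$.

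## APPENDIX

**Proof of Lemma 5.** First let $j=1$. Let $x'$ be an independent copy of $x$. Then $x_i-x'_i$ is distributed as $\xi_is_i$, where $s_i$ is a uniform sign and $\xi_i$ is an independent Bernoulli variable with mean $2pq$. Put $V=\sum_ia_is_i$. The triangle inequality and Jensen's inequality give

$$2\,\mathbb E\Big|\sum_ia_ix_i\Big|\ge\mathbb E\Big|\sum_ia_i\xi_is_i\Big|\ge2pq\,\mathbb E|V|.$$

Since $\mathbb EV^4\le3(\mathbb EV^2)^2$, Hölder's inequality yields $\mathbb E|V|\ge\|a\|_2/\sqrt3$. Finally, $pq/\sqrt3\ge1/(4n)$.

For $j>1$, write the polynomial as $\sum_ix_iP_i$, where $i$ ranges over one level and the $P_i$ depend only on the other levels. The case $j=1$ and the convexity of the Euclidean norm give

$$\mathbb E\Big|\sum_ix_iP_i\Big|\ge\frac1{4n}\,\mathbb E\Big(\sum_iP_i^2\Big)^{1/2}\ge\frac1{4n}\Big(\sum_i(\mathbb E|P_i|)^2\Big)^{1/2}.$$

Induction completes the proof. ∎

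**Proof of Theorem 1ii.** Write $H^i=H[\{i\}]$, $\xi=\varepsilon/(6n)$ and $\zeta=21\xi^{-2}\ln N$. Keep each route $r$ independently with probability

$$\pi_r=\min\Big\{1,\;\zeta H_r\big/\min_{i\in r}H^i\Big\}.$$

Set $W_r=H_r/\pi_r$ if $r$ is kept, and $W_r=0$ otherwise. The expected number of routes kept is at most $\zeta\sum_i\sum_{r\ni i}H_r/H^i=\zeta N$.

Fix an ordering of the products by nonincreasing $H^i$. List a given set $U$ in this order as $i(1),i(2),\dots$. For $a\ge0$ with $2^a\le|U|$, let $u_a=H^{i(2^a)}$. Let $R_a$ be the set of routes whose earliest member of this list has a position in $[2^a,2^{a+1})$.

The routes in $R_a$ have total $H$-weight at most $2^au_a$. Those with $\pi_r<1$ satisfy $W_r\le u_a/\zeta$. By the Chernoff bound,

$$\Pr\Big\{\Big|\sum_{r\in R_a}(W_r-H_r)\Big|>\xi2^au_a\Big\}\le2\exp(-\xi^2\zeta2^a/3)=2N^{-7\cdot2^a}.$$

The pair $(R_a,u_a)$ is determined by fewer than $2^{a+1}$ initial members of the list. As $U$ varies, it therefore takes at most $N^{2\cdot2^a}$ values. The total failure probability is at most $\sum_a2N^{-5\cdot2^a}<1/2$.

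By Markov's inequality, some outcome has no failure and keeps at most $2\zeta N$ routes. For this outcome and every $U$,

$$|W[U]-H[U]|\le\xi\sum_a2^au_a\le2\xi\sum_{i\in U}H^i\le2\xi n\,H[U]=\tfrac\varepsilon3H[U].$$

In particular, every product lies on a kept route. By Lemma 1, replacing $H$ with $W$ changes the cost of every policy by a factor between $1-\varepsilon/3$ and $1+\varepsilon/3$.

The minimum cuts of the route-product network of $W$ yield a policy that is optimal for $W$. Its true cost is at most

$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\,c^*\le(1+\varepsilon)c^*.$$

This network has at most $(n+1)\min\{R,2\zeta N\}$ arcs. ∎
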